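\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{\bf On the distance between the singular values of powers and products of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare a fixed power $\mathbf X^m$, $m\ge2$, of an $n\times n$ random matrix with the product of $m$ independent copies of $\mathbf X$. The entries are independent complex random variables with mean zero, variance one and uniformly bounded fourth moments. Under a Lindeberg condition, the normalized squared singular values of both matrices are known to obey the Fuss--Catalan law. We prove that the two spectra cannot be matched to order $1/n$. Under every coupling, with probability tending to one, the Kolmogorov distance between their empirical distributions is at least $c\sqrt{\log\log n}/n$. In particular, the total variation distance between the laws of the two spectra tends to one. The same holds for any two products of $m$ copies of $\mathbf X$, with repetitions allowed, which have different numbers of maximal repeats of some length.
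\end{abstract}

\section{Introduction}
Let $\mathbf X=(X_{jk})$ be an $n\times n$ matrix whose entries are independent, complex, not necessarily identically distributed, and satisfy
\begin{equation}\label{ass}
\E X_{jk}=0,\qquad \E|X_{jk}|^2=1,\qquad \E|X_{jk}|^4\le M .
\end{equation}
Fix $m\ge2$ and take independent copies $\mathbf X^{(1)},\dots,\mathbf X^{(m)}$ of $\mathbf X$. For a word $w\in\{1,\dots,m\}^m$ put
\[
\mathbf W_w=n^{-m/2}\mathbf X^{(w_1)}\cdots\mathbf X^{(w_m)},\qquad
\cF_n^w(x)=\frac1n\sum_{k=1}^n I\{s_k(\mathbf W_w)^2\le x\},
\]
where $s_1\ge\dots\ge s_n$ are the singular values. The word $11\dots1$ gives the power, and $12\dots m$ gives the independent product.

The ordered pairs $(a,b)$ with $w_a=w_b$ split into maximal runs
\[
(a,b),\ (a+1,b+1),\ \dots,\ (a+\ell-1,b+\ell-1).
\]
Let $d_\ell(w)$ be the number of runs of length $\ell$. We call $(d_1,\dots,d_m)$ the \emph{profile} of $w$. Always $d_m=1$. For $\ell<m$ we have $d_\ell=2$ for the power and $d_\ell=0$ for the independent product. The sum $\sum_\ell\ell d_\ell$ equals $m^2$ only for powers, and equals $m$ only for independent products.

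Our main result is a lower bound valid for all couplings.

\begin{thm}\label{main}
Assume \eqref{ass}, fix $m\ge2$, and let $w,w'$ be words of length $m$ with different profiles, for example the power and the independent product. There is $c=c(m,M)>0$ such that, for every sequence of couplings of the singular values of $\mathbf W_w$ and $\mathbf W_{w'}$,
\[
\lim_{n\to\infty}\Pr\Big\{\sup_{0\le x\le n^{-c}}\big|\cF_n^w(x)-\cF_n^{w'}(x)\big|\ge\frac{c\sqrt{\log\log n}}{n}\Big\}=1 .
\]
\end{thm}

\begin{cor}\label{tv}
Under the same assumptions, the total variation distance between the laws of the two vectors of singular values tends to $1$. For large $n$ it is at least $1-n^{-c}-2mL_n$, where
\[
L_n=\frac1{n^2}\sum_{j,k=1}^n\E|X_{jk}|^4I\{|X_{jk}|>\sqrt n\}.
\]
\end{cor}

Thus, if the law of $\mathbf X$ is known, one sample of the singular values identifies the profile with probability tending to one. It cannot always identify the word: for Ginibre matrices, $112$ and $121$ give exactly the same law (see the end of Section 4).

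Alexeev, G\"otze and Tikhomirov \cite{AGT} proved, under \eqref{ass} and a Lindeberg condition for the fourth moments, that the expected distribution of the squared singular values of the power converges in Kolmogorov distance to the Fuss--Catalan law. This is also the limit for independent products \cite{AGT2}. The agreement was extended to products of powers by G\"otze, K\"osters and Tikhomirov \cite{GKT} and to all words by Dubach and Peled \cite{DP}. An analogue for eigenvalues appears in \cite{BNS}, and a comparison at the upper edge for real Ginibre matrices in \cite[Section 7.1]{edge}. Theorem \ref{main} sets a limit to refinements of this agreement, for every array admitted in \cite{AGT}. It concerns the empirical distributions themselves, not their expectations. We do not know whether some coupling attains the order $\sqrt{\log\log n}/n$.

The closest earlier result is in \cite{DP}. There, traces of fixed words in Ginibre matrices and their adjoints are shown to be asymptotically Gaussian, with variances that count spherical pairings and depend on the word. For fluctuations of independent products see \cite{AM,GS,GNT}. A difference between two positive limiting variances keeps the total variation distance away from zero. It does not force this distance to one, nor does it exclude a coupling with error $O(1/n)$. To our knowledge Theorem \ref{main} and Corollary \ref{tv} are new even for Ginibre matrices.

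The proof exploits the many scales near the origin. We study $\log\det(\mathbf I+t\mathbf W_w\mathbf W_w^*)$, after truncation, with $t=(1-e^{-\lambda})e^{(m+1)\lambda}$ and $\lambda$ in an interval of length $c\log n$. Its increments are close to those of a Gaussian process with stationary increments. For real entries, an increment of length $h$ has asymptotic variance
\[
4\sum_{\ell=1}^m d_\ell(w)\log\frac{\sinh((\ell+1)h/2)}{(\ell+1)\sinh(h/2)},
\]
and this function of $h$ determines the profile. As in Kakutani's theorem on product measures \cite{Kak}, a fixed discrepancy on each of many nearly independent scales leads to singularity. The maximum over the scales gives the factor $\sqrt{\log\log n}$. We use a cyclic linearization as in \cite{BJW}, approximate integration by parts as in \cite{AGT,KKP}, and Stein's method in a form modelled on Chatterjee's \cite{Ch1,Ch2}.

\section{Auxiliary results}
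The positive constants $C,c$ depend only on $m$ and $M$, and $n$ is large. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ the Hilbert--Schmidt norm, and $\|\cdot\|_\infty$ the largest absolute row sum.

\subsection{Truncation}
For $e=(\sigma,j,k)$ with $1\le\sigma\le m$, let $y_e$ be the variable $n^{-1/2}X^{(\sigma)}_{jk}I\{|X^{(\sigma)}_{jk}|\le\sqrt n\}$ minus its mean. These means have modulus at most $Mn^{-2}$. The number $\nu$ of discarded entries satisfies
\begin{equation}\label{nu}
\E\nu\le mL_n\le mM .
\end{equation}
Moreover,
\begin{equation}\label{mom}
\E y_e=0,\quad |y_e|\le2,\quad n^{-1}-Cn^{-2}\le\E|y_e|^2\le n^{-1},\quad \E|y_e|^4\le Cn^{-2}.
\end{equation}
Put $\mathbf Y_\sigma=(y_{\sigma jk})_{j,k}$ and $\mathbf W=\mathbf Y_{w_1}\cdots\mathbf Y_{w_m}$.

Given $s\in[0,1]$, form an array $y'$ by keeping each $y_e$ with probability $s$ and otherwise replacing it by an independent copy, independently for different $e$. For a smooth function $f$ of the array, $\nabla_ef$ and $\nabla_e^2f$ denote the gradient and the Hessian in the real and imaginary parts of $y_e$. Let $C_e$ be the $2\times2$ covariance matrix of these parts. For real $f,g$ define
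\[
\cB(f,g)=\sum_e\nabla_ef(y)^TC_e\nabla_eg(y'),\qquad \cE(f,g)=\int_0^1\E\cB(f,g)\,ds .
\]
The pair $(y,y')$ can be obtained by resampling a third array twice, independently, with parameter $\sqrt s$. Hence $\cE$ is symmetric and positive semidefinite. We write $[g]_e$ for the supremum of $|g|$ over $|y_e|\le2$ with the other entries fixed. This quantity is independent of $y_e$. Put
\[
\|f\|_*^2=\frac1n\sum_e\E\big([\nabla_ef]_e^2+[\nabla_e^2f]_e^2\big).
\]

Let $\Lambda$ be one plus the largest norm of the matrices $\mathbf Y_\sigma$ formed from $y$ or $y'$. Lata\l a's inequality \cite{Lat} states that for independent centered $a_{jk}$,
\[
\E\|(a_{jk})\|\le C\Big(\max_j\Big(\sum_k\E|a_{jk}|^2\Big)^{1/2}+\max_k\Big(\sum_j\E|a_{jk}|^2\Big)^{1/2}+\Big(\sum_{j,k}\E|a_{jk}|^4\Big)^{1/4}\Big).
\]
By Talagrand's inequality \cite[Theorem 2.1.13]{Tao}, a convex $1$-Lipschitz function of independent variables bounded by $2$ has subgaussian tails about its mean. Therefore
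\begin{equation}\label{tail}
\Pr\{\Lambda>C+v\}\le Ce^{-cv^2},\qquad v>0 .
\end{equation}

Let $\kappa>0$ be small. We write $A\preceq B$, or $A=O_*(B)$, if $|A|\le(n^\kappa\Lambda)^CB$ with $C$ independent of $\kappa$. For nonrandom $A$ the factor $\Lambda$ is omitted. By \eqref{tail}, $\Lambda$ may be replaced by $n^\kappa$ inside the expectations below, with an error smaller than any power of $n$. Changing one entry changes $\Lambda$ by at most a constant factor. We fix $\kappa$ so that $C\kappa<1/10$ for each of the finitely many exponents $C$ that occur.

\subsection{Linearization}
For $n^{-\kappa}\le\delta\le1$ put
\[
u=1-\delta,\qquad t=u\delta^{-m-1},\qquad F_\delta=\log\det(\mathbf I+t\mathbf W\mathbf W^*).
\]
Index the coordinates of $\mathbb C^{2m}$ by $1^+,\dots,m^+,1^-,\dots,m^-$. Let $J$ be the $m\times m$ shift matrix, with $J_{a,a+1}=1$, and let $E_{aa}$ be the diagonal matrix units. Define
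\[
K=\begin{pmatrix}\delta^{-1/2}J&\delta^{-1}\sqrt u\,E_{mm}\\-\delta^{-1}\sqrt u\,E_{11}&\delta^{-1/2}J^T\end{pmatrix},\qquad
r=\begin{pmatrix}\sqrt\delta\,J&\sqrt u\,I\\-\sqrt u\,I&\sqrt\delta\,J^T\end{pmatrix}.
\]
The \emph{label} of the index $a^\pm$ is $(w_a,\pm)$. A bar over an index or a label reverses its sign. Let $P_\alpha$ be the projection onto the coordinates with label $\alpha$. Put $\mathbf Y_{(\sigma,+)}=\mathbf Y_\sigma$, $\mathbf Y_{(\sigma,-)}=\mathbf Y_\sigma^*$, and
\[
\mathbf H=\sum_\alpha P_\alpha\otimes\mathbf Y_\alpha,\qquad \mathbf R=(\mathbf I-K\mathbf H)^{-1}K,
\]
where $K$ acts as $K\otimes\mathbf I_n$. For $1\le i,j\le n$, let $R(i,j)$ be the corresponding $2m\times2m$ block of $\mathbf R$.

The matrix $K$ is a weighted cyclic shift along $1^+,\dots,m^+,m^-,\dots,1^-$, and the product of its weights is $-t$. Thus $F_\delta=\log\det(\mathbf I-K\mathbf H)$. Also, $(K\mathbf H)^{2m}$ is block diagonal, with blocks $-t\mathbf A\mathbf B$ such that $\mathbf B\mathbf A=\mathbf W\mathbf W^*$. The identity
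\[
(\mathbf I+t\mathbf A\mathbf B)^{-1}=\mathbf I-t\mathbf A(\mathbf I+t\mathbf B\mathbf A)^{-1}\mathbf B
\]
and a finite geometric sum give
\begin{equation}\label{Rb}
\|\mathbf R\|\preceq1,\qquad \sum_j\big(\|R(i,j)\|^2+\|R(j,i)\|^2\big)\preceq1 .
\end{equation}
We have $\mathbf R=K+K\mathbf H\mathbf R$. Treating an entry and its conjugate as separate variables, we also have
\begin{equation}\label{der}
\frac{\partial F_\delta}{\partial Y_\alpha(i,j)}=-\Tr P_\alpha R(j,i),\qquad
\frac{\partial R(k,l)}{\partial Y_\alpha(i,j)}=R(k,i)P_\alpha R(j,l).
\end{equation}

Let $\eta(b)=\sum_\alpha P_\alpha bP_{\bar\alpha}$. For every word, $\eta(r)$ is the matrix $r$ with its two diagonal blocks replaced by zero. Using $JJ^T=I-E_{mm}$ and $J^TJ=I-E_{11}$, one checks that $r=K+K\eta(r)r$. Consequently
\begin{equation}\label{dyson}
(I-K\eta(r))^{-1}=I+r\eta(r),\qquad (I-K\eta(r))^{-1}K=r .
\end{equation}

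\subsection{The transfer matrix}
Take a second parameter $\delta'\in[n^{-\kappa},1]$, with corresponding $u'$ and $r'$. Put $\theta=\sqrt{\delta\delta'}$ and $\rho=\sqrt{uu'}$. Let $\mathcal P$ be the set of pairs of indices with equal labels, and let $S$ be the restriction of $r\otimes r'$ to the rows and columns in $\mathcal P$. By the definition of the profile, $S$ is the direct sum over $\ell$ of $d_\ell(w)$ copies of
\[
S_\ell=\begin{pmatrix}\theta J_\ell&\rho I_\ell\\ \rho I_\ell&\theta J_\ell^T\end{pmatrix},
\]
where $J_\ell$ is the $\ell\times\ell$ shift. Since $\theta+\rho\le1$, this is the transition matrix of a Markov chain with killing. Moving straight to the end of its run, the chain is killed within $m$ steps with probability at least $\theta^m$. Hence
\begin{equation}\label{stab}
\sum_{k\ge0}\|S^k\|_\infty\le m\theta^{-m}.
\end{equation}

\section{The proof of the Gaussian approximation}
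We first determine the diagonal blocks of $\mathbf R$, then the form $\cE$, and finally the joint law of the increments of $F_\delta$. Three general lemmas used here are proved in the Appendix.

\begin{lem}\label{diag}
Uniformly in $i$ and $n^{-\kappa}\le\delta\le1$, we have $\E\|R(i,i)-r\|^2\preceq n^{-1}$.
\end{lem}
\begin{proof}
By \eqref{Rb} and \eqref{der}, $\sum_e|\nabla_eR(i,i)|^2\preceq1$. Changing the entry $e=(\sigma,k,l)$ replaces $\mathbf R$ by $\widetilde{\mathbf R}=\mathbf R+\mathbf R(\widetilde{\mathbf H}-\mathbf H)\widetilde{\mathbf R}$. It follows that
\[
[\nabla_e^2R(i,i)]_e\preceq\|R(i,k)\|+\|R(i,l)\|.
\]
By Lemma \ref{var}, the entries of $R(i,i)$ therefore have variance $O_*(n^{-1})$.

Put $b_i=\E R(i,i)$ and $b=n^{-1}\sum_ib_i$. Apply Lemma \ref{parts} to
\[
b_i=K+K\sum_\alpha\sum_kP_\alpha\,\E Y_\alpha(i,k)R(k,i).
\]
Differentiation in $Y_{\bar\alpha}(k,i)$ gives $R(k,k)P_{\bar\alpha}R(i,i)$, with coefficient $n^{-1}+O(n^{-2})$. Differentiation in $Y_\alpha(i,k)$ gives $R(k,i)P_\alpha R(k,i)$, with coefficient $O(n^{-1})$. The latter terms sum to $O_*(n^{-1})$ by \eqref{Rb}. The remainders sum to $O_*(n^{-1/2})$. Using the variance bound we obtain
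\begin{equation}\label{sd}
b_i=K+K\eta(b)b_i+O_*(n^{-1/2}).
\end{equation}
Let $\Delta=b-r$ and $\Gamma=\max_i\|b_i-r\|$. By \eqref{dyson},
\begin{equation}\label{lin}
b_i-r=r\eta(\Delta)r+O_*(\Gamma^2+n^{-1/2}).
\end{equation}
The map $\eta$ retains exactly the entries $\Delta(p,\bar q)$ with $(p,q)\in\mathcal P$. Let $v$ be the vector of their moduli. Note that $|r(\bar q,\bar p)|=|r(p,q)|$ for all $p,q$. Averaging \eqref{lin} over $i$ thus gives, coordinatewise,
\[
v\le Sv+O_*(\Gamma^2+n^{-1/2}),
\]
where $S$ is taken with $\delta'=\delta$. By \eqref{stab} and \eqref{lin}, $\Gamma\preceq\Gamma^2+n^{-1/2}$.

At $\delta=1$ we have $K=r$, and $\mathbf R$ does not connect indices of opposite signs. Then $\eta(b)=0$, and \eqref{sd} gives $\Gamma\preceq n^{-1/2}$. Since $\Gamma$ is continuous in $\delta$, the quadratic inequality extends this bound to the whole interval.
\end{proof}

Introduce the $n\times n$ matrices $\mathbf T^{(0)}=(\E|y_{1jk}|^2)$ and $\mathbf T^{(1)}=(\E y_{1jk}^2)$. Their entries have modulus at most $1/n$. For $\|\mathbf T\|_2\le1$ put
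\begin{equation}\label{Psi}
\Psi_\ell(\mathbf T)=\sum_{k\ge2}\frac1k\Tr\left[(S_\ell\otimes\mathbf I_n)\begin{pmatrix}I_\ell\otimes\mathbf T&0\\0&I_\ell\otimes\mathbf T^*\end{pmatrix}\right]^k .
\end{equation}
The $k$-th trace is a sum over closed paths of length $k$ of the chain $S_\ell$. Each path contributes its weight times the trace of a product of $k$ factors $\mathbf T$ or $\mathbf T^*$. The series therefore converges by \eqref{stab}. There are no closed paths of length one.

\begin{lem}\label{form}
Uniformly in $\delta,\delta'\in[n^{-\kappa},1]$,
\[
\cE(F_\delta,F_{\delta'})=\sum_{\ell=1}^md_\ell(w)\big(\Psi_\ell(\mathbf T^{(0)})+\Psi_\ell(\mathbf T^{(1)})\big)+O_*(n^{-1/2}).
\]
\end{lem}
\begin{proof}
The function $F_{\delta'}$ is invariant under conjugation of the array. So its derivative in $\bar y_e$ at $y'$ equals its derivative in $y_e$ at $\overline{y'}$. By \eqref{der}, $\cB(F_\delta,F_{\delta'})$ is then the sum of two expressions
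\begin{equation}\label{two}
\sum_\alpha\sum_{i,j}T_\alpha(i,j)\,\Tr\big(P_\alpha R(j,i)\big)\Tr\big(P_\alpha R'(j,i)\big),
\end{equation}
one for $(z,\mathbf T)=(\overline{y'},\mathbf T^{(0)})$ and one for $(z,\mathbf T)=(y',\mathbf T^{(1)})$. Here $\mathbf R'$ is built from $\delta'$ and the matrices $\mathbf Z_\alpha$ of the array $z$, and $\mathbf T_\alpha$ is $\mathbf T$ or $\mathbf T^*$ according as the sign of $\alpha$ is $+$ or $-$. In both cases $\E Y_\alpha(i,k)Z_\alpha(i,k)=sT_\alpha(i,k)$.

Fix numbers $f_j$ with $|f_j|\le1$, and put
\[
\Phi(k,l)=\sum_jf_j\,R(k,j)\otimes R'(l,j).
\]
By \eqref{Rb}, \eqref{der} and Cauchy's inequality, $\Phi(k,l)$ and its first two derivatives in any pair $(y_e,y_e')$ are $O_*(1)$. We have
\[
\Phi(i,i)=f_i\,K\otimes R'(i,i)+\sum_\alpha\sum_k(KP_\alpha\otimes I)\,Y_\alpha(i,k)\,\Phi(k,i).
\]
Take expectations and apply Lemma \ref{parts}. The derivatives of $\Phi(k,i)$ in $Y_{\bar\alpha}(k,i)$ and in $Z_\alpha(i,k)$ are
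\[
(R(k,k)P_{\bar\alpha}\otimes I)\Phi(i,i)\qquad\text{and}\qquad(I\otimes R'(i,i)P_\alpha)\Phi(k,k).
\]
Their coefficients are $n^{-1}+O(n^{-2})$ and $sT_\alpha(i,k)$. The derivatives in $Y_\alpha(i,k)$ and $Z_{\bar\alpha}(k,i)$ contain a factor $R(k,i)$ or $R'(i,k)$ and have coefficients $O(n^{-1})$. By \eqref{Rb} they contribute $O_*(n^{-1/2})$, as do the remainders. Replace the diagonal blocks by $r$ and $r'$ using Lemma \ref{diag}, and apply \eqref{dyson}. This gives
\[
\E\Phi(i,i)=(r\otimes r')\Big(f_iI+s\sum_\alpha\sum_kT_\alpha(i,k)(P_\alpha\otimes P_\alpha)\,\E\Phi(k,k)\Big)+O_*(n^{-1/2}).
\]

Consider matrices on $\mathbb C^{\mathcal P}\otimes\mathbb C^n$. Let $\mathcal K$ have as its $(i,j)$ block the restriction of $\E R(i,j)\otimes R'(i,j)$ to $\mathcal P$, and let $\mathcal T=\sum_\alpha P_\alpha\otimes P_\alpha\otimes\mathbf T_\alpha$. The last estimate is uniform in $i$ and $(f_j)$, so
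\[
\|\mathcal K-S-sS\mathcal T\mathcal K\|_\infty\preceq n^{-1/2}.
\]
Since $\|(S\mathcal T)^k\|_\infty\le\|S^k\|_\infty$, we may invert $I-sS\mathcal T$ using \eqref{stab}. The entries of $\mathcal T$ are bounded by $1/n$. Hence the expectation of \eqref{two} is
\[
\Tr\mathcal T\mathcal K=\sum_{k\ge1}s^{k-1}\Tr(S\mathcal T)^k+O_*(n^{-1/2}).
\]
It remains to integrate in $s$ and to split $S$ into its blocks.
\end{proof}

For $\iota\in\{0,1\}$ and $\gamma\in[0,1]$ define
\[
Q_w(z)=\prod_{\ell=1}^m\prod_{j=1}^\ell\Big[\Big(z-\cos\frac{\pi j}{\ell+1}\Big)\Big(z-\gamma\cos\frac{\pi j}{\ell+1}\Big)^{\iota}\Big]^{d_\ell(w)},\qquad
\varphi_w(v)=\log Q_w\Big(\cosh\frac v2\Big).
\]

\begin{lem}\label{edge}
There are $L\in[c\log n,\frac\kappa2\log n]$, $\iota$ and $\gamma$, depending on $n$ and the law of $\mathbf X$ but not on $w$, such that for $\lambda,\lambda'\in[L,2L]$
\[
\cE(F_{e^{-\lambda}},F_{e^{-\lambda'}})=A+B(\lambda+\lambda')-\varphi_w(\lambda-\lambda')+O(n^{-c}),
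\]
where $A$ and $B$ do not depend on $\lambda,\lambda'$.
\end{lem}
\begin{proof}
First let $\mathbf T=\mathbf a\mathbf b^*$ with unit vectors $\mathbf a,\mathbf b$, and let $\gamma=|\mathbf b^*\mathbf a|$. A closed path has equally many transitions $++$ and $--$. They contribute factors $\mathbf b^*\mathbf a$ and $\mathbf a^*\mathbf b$ to the trace, and the other transitions contribute $1$. The effect is to replace $\theta$ by $\gamma\theta$ in $S_\ell$. Thus
\[
\Psi_\ell(\mathbf a\mathbf b^*)=-\log\det\big((I-\gamma\theta J_\ell)(I-\gamma\theta J_\ell^T)-\rho^2I\big).
\]
Here $\theta=e^{-(\lambda+\lambda')/2}$ and $(1-\rho^2)/\theta=2\cosh\frac{\lambda-\lambda'}2-\theta$. The eigenvalues of $J_\ell+J_\ell^T$ are $2\cos\frac{\pi j}{\ell+1}$, and they are bounded away from $2$. Therefore
\begin{equation}\label{rank1}
\Psi_\ell(\mathbf a\mathbf b^*)=\frac\ell2(\lambda+\lambda')-\sum_{j=1}^\ell\log\Big(2\cosh\frac{\lambda-\lambda'}2-2\gamma\cos\frac{\pi j}{\ell+1}\Big)+O(e^{-L}).
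\end{equation}
For any $\mathbf T$ with $\|\mathbf T\|_2\le1$, replace the factors in \eqref{Psi} one at a time and use \eqref{stab}. This gives
\begin{equation}\label{lip}
|\Psi_\ell(\mathbf T)-\Psi_\ell(\mathbf a\mathbf b^*)|\le Ce^{2mL}\|\mathbf T-\mathbf a\mathbf b^*\|_2 .
\end{equation}
The matrix $\mathbf T^{(0)}$ is within Hilbert--Schmidt distance $C/n$ of the matrix with all entries $1/n$. So it contributes \eqref{rank1} with $\gamma=1$, up to $O(n^{m\kappa-1})$.

To treat $\mathbf T^{(1)}$, put $\beta=1-\|\mathbf T^{(1)}\|$. Suppose first that $\beta<n^{-\kappa/4}$. The top singular vectors $\mathbf a,\mathbf b$ satisfy $\|\mathbf T^{(1)}-\mathbf a\mathbf b^*\|_2^2\le2\beta$. We take $L=\kappa\log n/(32m)$, $\iota=1$ and $\gamma=|\mathbf b^*\mathbf a|$, and apply \eqref{rank1} and \eqref{lip}.

If $\beta\ge n^{-\kappa/4}$, take $L=\frac\kappa2\log n$ and $\iota=\gamma=0$. The trace of a product of $k\ge2$ factors $\mathbf T^{(1)}$ or $\mathbf T^{(1)*}$ has modulus at most $(1-\beta)^{k-2}$. Replace $(\theta,\rho)$ by $(0,1)$. Both transition matrices are substochastic, so the absolute changes in the weights of closed paths of length $k$ sum to at most $Cke^{-L}$. Hence $\Psi_\ell(\mathbf T^{(1)})$ is within $Ce^{-L}/\beta\le Cn^{-\kappa/4}$ of a number independent of $\lambda,\lambda'$.
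\end{proof}

For real entries $\mathbf T^{(1)}=\mathbf T^{(0)}$, and one may take $\iota=\gamma=1$.

The next lemma isolates the nonlinear dependence of $F_\delta$ on a single entry. This is why no Lindeberg condition is needed. Let $m_\sigma$ be the number of occurrences of $\sigma$ in $w$, and put
\[
\widetilde F_\delta=F_\delta-\sum_{\sigma,j,k}m_\sigma\log(1+u|y_{\sigma jk}|^2).
\]

\begin{lem}\label{flat}
We have $[\nabla_e\widetilde F_\delta]_e+[\nabla^2_e\widetilde F_\delta]_e\preceq1$ for all $e$, and $\|\widetilde F_\delta\|_*\preceq1$.
\end{lem}
\begin{proof}
The first bound follows from \eqref{Rb} and \eqref{der}. It suffices for the $mn$ diagonal entries in the second bound.

Let $e=(\sigma,i,j)$ with $i\ne j$, and write $P_\pm=P_{(\sigma,\pm)}$. Let $R^0$ be the $4m\times4m$ corner of $\mathbf R$ on $\{i,j\}$, computed at $y_e=0$. Then
\[
F_\delta|_{y_e=\xi}-F_\delta|_{y_e=0}=\log\det(I-R^0H_\xi),\qquad
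H_\xi=\begin{pmatrix}0&\xi P_+\\ \bar\xi P_-&0\end{pmatrix}.
\]
Since $P_-rP_+rP_-=-uP_-$,
\[
\det\big(I-(r\oplus r)H_\xi\big)=(1+u|\xi|^2)^{m_\sigma}\ge1 .
\]
Put $\varepsilon_e=\|R^0-r\oplus r\|$. Both determinants are polynomials of bounded degree in $\xi,\bar\xi$. If $\varepsilon_e$ is below a small constant, their coefficients differ by $O(\varepsilon_e)$. The first two derivatives of the logarithm of their ratio are then $O(\varepsilon_e)$ on $|\xi|\le2$. For larger $\varepsilon_e$ we use the first bound. In either case
\[
[\nabla_e\widetilde F_\delta]_e+[\nabla^2_e\widetilde F_\delta]_e\preceq\varepsilon_e .
\]
By the resolvent identity,
\[
\varepsilon_e\preceq|y_e|+\|R(i,i)-r\|+\|R(j,j)-r\|+\|R(i,j)\|+\|R(j,i)\|.
\]
Lemma \ref{diag} and \eqref{Rb} now give $\sum_e\E\varepsilon_e^2\preceq n$.
\end{proof}

Let $1\le h\le2$ and $\lambda_1,\dots,\lambda_N\in[L,2L-2]$, with $N\le\log n$. Define
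\[
Z_i=F_{e^{-\lambda_i-h}}-F_{e^{-\lambda_i}},\qquad Z=(Z_1,\dots,Z_N).
\]

\begin{lem}\label{clt}
There is a centered Gaussian vector $\zeta$ with covariance
\begin{equation}\label{Sigma}
\Sigma_{ij}=\varphi_w(\lambda_i-\lambda_j+h)+\varphi_w(\lambda_i-\lambda_j-h)-2\varphi_w(\lambda_i-\lambda_j)+O(n^{-c})
\end{equation}
such that $|\E\psi(Z-\E Z)-\E\psi(\zeta)|\le n^{-c}$ for every smooth $\psi$ whose partial derivatives of orders $1,2,3$ are bounded by $1$.
\end{lem}
\begin{proof}
Let $\widetilde Z_i$ be the corresponding increment of $\widetilde F$ minus its mean, and put $\Sigma_{ij}=\cE(\widetilde Z_i,\widetilde Z_j)$. This matrix is positive semidefinite. Up to a constant, $Z_i-\widetilde Z_i$ is a sum of functions of single entries. The function of $y_e$ is $O(e^{-L}|y_e|^2)$, and its gradient is $O(e^{-L}|y_e|)$. By \eqref{mom},
\begin{equation}\label{small}
\Var(Z_i-\widetilde Z_i)+\cE(Z_i-\widetilde Z_i,Z_i-\widetilde Z_i)\le Ce^{-2L}.
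\end{equation}
Lemma \ref{edge} shows that $\cE(Z_i,Z_j)$ has the form \eqref{Sigma}; in particular $\cE(Z_i,Z_i)\le C$. Cauchy's inequality for $\cE$ now proves \eqref{Sigma}. By \eqref{small}, it remains to compare $\widetilde Z$ with $\zeta$.

Give the space of arrays its Euclidean norm. By \eqref{Rb} and \eqref{der}, the map $y\mapsto\nabla\widetilde Z_i(y)$ has values of norm $O_*(\sqrt n)$, and its first two differentials have norm $O_*(1)$. Since $\|C_e\|\le1/n$, the first two differentials of $\cB(\widetilde Z_i,\widetilde Z_j)$ in $(y,y')$ have norm $O_*(n^{-1/2})$. Lemma \ref{var} gives
\begin{equation}\label{conc}
\Var\cB(\widetilde Z_i,\widetilde Z_j)\preceq n^{-1}.
\end{equation}
Let $\chi$ have partial derivatives of orders $1$ and $2$ bounded by $1$. By Lemma \ref{flat} and the chain rule, $\|\chi(\widetilde Z)\|_*\preceq1$. Lemma \ref{cov} and \eqref{conc} yield
\begin{align*}
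\E\widetilde Z_i\chi(\widetilde Z)
&=\sum_j\int_0^1\E\big[\cB(\widetilde Z_i,\widetilde Z_j)\,\partial_j\chi(\widetilde Z(y'))\big]ds+O_*(n^{-1/2})\\
&=\sum_j\Sigma_{ij}\,\E\partial_j\chi(\widetilde Z)+O_*(n^{-1/2}).
\end{align*}
The vector $\zeta$, taken independent of $\widetilde Z$, satisfies the same identity without error. Therefore
\[
\frac d{d\tau}\E\psi(\sqrt\tau\,\widetilde Z+\sqrt{1-\tau}\,\zeta)=O_*(\tau^{-1/2}n^{-1/2}).
\]
Integration over $0<\tau<1$ finishes the proof.
\end{proof}

\section{The proof of the main result}
Put $V_w(h)=2(\varphi_w(h)-\varphi_w(0))$. For $1\le h\le2$ this quantity lies between two positive constants.

\begin{lem}\label{sep}
If $w$ and $w'$ have different profiles, then $\max_{1\le h\le2}|V_w(h)-V_{w'}(h)|\ge c$, uniformly in $\iota$ and $\gamma$.
\end{lem}
\begin{proof}
Let $\ell$ be the largest index with $d_\ell(w)\ne d_\ell(w')$. The factors of $Q_w$ and $Q_{w'}$ with larger index cancel in the ratio. Those with smaller index have all their roots strictly below $\cos\frac\pi{\ell+1}$. Hence $Q_w/Q_{w'}$ has a zero or a pole at this point, and is not constant on any interval. So the maximum is positive. It is continuous in $\gamma\in[0,1]$, and there are finitely many choices of $\iota,w,w'$.
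\end{proof}

Take $L,\iota,\gamma$ from Lemma \ref{edge}, and $h$ attaining the maximum in Lemma \ref{sep}. Interchanging the words if necessary, we choose equally spaced numbers
\[
V_{w'}(h)<v_1<v_2<v_3<v_4<V_w(h).
\]
For a large constant $D$ put
\[
N=\lfloor L/D\rfloor,\qquad \lambda_i=L+(i-1)D\quad(1\le i\le N).
\]
Then $c\log n\le N\le\log n$. A superscript will indicate the word.

As $v\to+\infty$, the even function $\varphi_w(v)$ is affine up to $O(e^{-v/2})$. By \eqref{Sigma},
\[
\|\Sigma^w-V_w(h)I\|\le Ce^{-D/2}+CNn^{-c},
\]
and the same holds for $w'$. We can therefore fix $D$ so that
\begin{equation}\label{order}
\Sigma^{w'}\le v_1I,\qquad \Sigma^w\ge v_4I .
\end{equation}

We now return to the original matrices. We have $Z_i=\Tr f_i(\mathbf W\mathbf W^*)$, where
\[
f_i(x)=\log\frac{1+t_i'x}{1+t_ix},\qquad e^L\le t_i<t_i'\le n^{(m+1)\kappa}.
\]
The function $f_i$ is increasing, with total variation $\log(t_i'/t_i)\le2m+3$. Moreover $f_i'(x)\le e^{-L}x^{-2}$ and $|f_i''(x)|\le2e^{-L}x^{-3}$. Put $x_0=e^{-L/6}$. Choose a smooth $\omega$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
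\[
\hat f_i(x)=\int_0^x\omega(v/x_0)f_i'(v)\,dv,\qquad
U_i^w=\Tr\hat f_i(\mathbf W_w\mathbf W_w^*),\qquad
\mu_i^w=\E\Tr\hat f_i(\mathbf W\mathbf W^*).
\]
The functions $\hat f_i$ are the same for both words. Integration by parts gives
\begin{equation}\label{kolm}
\max_i|U_i^w-U_i^{w'}|\le(2m+3)\,n\sup_{0\le x\le x_0}|\cF_n^w(x)-\cF_n^{w'}(x)|.
\end{equation}

\begin{lem}\label{back}
For each of the two words, with probability at least $1-n^{-c}$,
\[
\max_i|U_i-\mu_i-(Z_i-\E Z_i)|\le C\nu+n^{-c}.
\]
\end{lem}
\begin{proof}
Discarding the large entries changes the product by a matrix of rank at most $m\nu$. A perturbation of rank $k$ changes the counting function of the singular values by at most $k$ \cite[Theorem A.44]{BS}. So $U_i$ changes by at most $C\nu$. Centering moves the array by $O(1/n)$ in Euclidean norm, and the gradient of the statistic has norm $O_*(\sqrt n)$. This changes $U_i$ by a further $O_*(n^{-1/2})$.

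It remains to treat $g=f_i-\hat f_i$, for which $|g'|+|g''|\le Ce^{-L/2}$ on $[0,\infty)$. Along a smooth curve of nonnegative matrices $\mathbf B$,
\[
(\Tr g(\mathbf B))'=\Tr g'(\mathbf B)\mathbf B',\qquad
|(\Tr g(\mathbf B))''|\le|\Tr g'(\mathbf B)\mathbf B''|+\sup|g''|\,\|\mathbf B'\|_2^2 .
\]
Take $\mathbf B=\mathbf W\mathbf W^*$. The gradient of $\Tr g(\mathbf B)$ has norm at most $C\Lambda^Ce^{-L/2}\sqrt n$. When a single entry varies, $\mathbf B'$ and $\mathbf B''$ have bounded rank, so the Hessian in that entry is at most $C\Lambda^Ce^{-L/2}$. By Lemma \ref{var} and \eqref{tail}, $\Var\Tr g(\mathbf B)\le Ce^{-L}$. Chebyshev's inequality and a union bound over $i$ give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{order},
\[
\Pr\big\{\max_i|\zeta_i^{w'}|>\sqrt{2v_2\log N}\big\}\le2N^{1-v_2/v_1}\to0 .
\]
Also, $\zeta^w$ is distributed as the sum of an $\mathcal N(0,v_4I)$ vector and an independent Gaussian vector. Among intervals of a given length, the centered one has the largest $\mathcal N(0,v_4)$ measure. Hence, uniformly in $a\in\mathbb R^N$,
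\[
\Pr\big\{\max_i|\zeta_i^w+a_i|\le\sqrt{2v_3\log N}\big\}\le\Big(1-\frac{cN^{-v_3/v_4}}{\sqrt{\log N}}\Big)^N\to0 .
\]
We take $a=\mu^w-\mu^{w'}$. Lemma \ref{clt}, applied to products of smooth one-dimensional cutoffs, transfers both estimates to $Z-\E Z$, with the thresholds changed by $1$. By \eqref{nu}, $\nu\le(\log N)^{1/4}$ with probability tending to one. Lemma \ref{back} then shows that each of the events
\begin{align*}
\max_i|U_i^{w'}-\mu_i^{w'}|&\le\sqrt{2v_2\log N}+C(\log N)^{1/4},\\
\max_i|U_i^{w}-\mu_i^{w'}|&\ge\sqrt{2v_3\log N}-C(\log N)^{1/4}
\end{align*}
has probability tending to one. Each event involves only one of the two spectra, so its probability does not depend on the coupling. On their intersection,
\[
\max_i|U_i^w-U_i^{w'}|\ge c\sqrt{\log N}.
\]
Since $N\ge c\log n$ and $x_0\le n^{-c}$, the theorem follows from \eqref{kolm}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tv}]
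The first assertion follows from Theorem \ref{main} applied to a maximal coupling. For the second we use balls instead of cubes. Among balls of a given radius, the centered one has the largest $\mathcal N(0,v_4I)$ measure. So \eqref{order} and the Chernoff bounds for the $\chi^2$ distribution give
\[
\Pr\{|\zeta^{w'}|^2>v_2N\}\le e^{-cN},\qquad \sup_a\Pr\{|\zeta^w+a|^2\le v_3N\}\le e^{-cN}.
\]
Consider the set of spectra for which $|U-\mu^{w'}|^2\le\frac12(v_2+v_3)N$. Apply Lemma \ref{clt} with smooth radial cutoffs, Lemma \ref{back}, and the bound $\Pr\{\nu>0\}\le mL_n$. The set has probability at least $1-Cn^{-c}-mL_n$ for $w'$, and at most $Cn^{-c}+mL_n$ for $w$. Decreasing $c$ absorbs the constant $C$.
\end{proof}

The condition on the profiles cannot simply be dropped. Let $\mathbf X$ be a complex Ginibre matrix, and condition on the singular values of $\mathbf X^{(1)}$. Take independent bi-unitarily invariant matrices $\mathbf A_1,\mathbf A_2$ with these singular values. The singular value decomposition of $\mathbf X^{(1)}$ shows that, up to normalization, the words $112$ and $121$ have the singular value laws of $\mathbf A_1\mathbf A_2\mathbf X^{(2)}$ and $\mathbf A_1\mathbf X^{(2)}\mathbf A_2$. A bi-unitarily invariant matrix has the same law as its transpose. Hence $\mathbf A_2\mathbf X^{(2)}$ and $\mathbf X^{(2)}\mathbf A_2$ have the same law, and so do the two spectra. Both words have profile $(2,0,1)$.

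\section{Appendix}
In this section the variables $y_e$ are independent and satisfy \eqref{mom}, and all functions are twice continuously differentiable. Lemmas \ref{parts} and \ref{var} also hold, with the same proofs, when the independent coordinates are the pairs $(y_e,y_e')$.

\begin{lem}\label{parts}
Regard $y_e$ as a real vector with covariance matrix $C_e$. Then
\[
|\E y_ef-C_e\,\E\nabla_ef|\le Cn^{-3/2}\,\E[\nabla_e^2f]_e .
\]
\end{lem}
\begin{proof}
Let $y^e$ be the array with $y_e$ replaced by zero. Taylor's formula gives
\begin{equation}\label{taylor}
\begin{aligned}
|f(y)-f(y^e)-\nabla_ef(y^e)\cdot y_e|&\le[\nabla_e^2f]_e|y_e|^2,\\
|\nabla_ef(y)-\nabla_ef(y^e)|&\le[\nabla_e^2f]_e|y_e| .
\end{aligned}
\end{equation}
By independence and \eqref{mom}, both $\E y_ef$ and $C_e\E\nabla_ef$ differ from $C_e\E\nabla_ef(y^e)$ by at most the stated error.
\end{proof}

\begin{lem}\label{var}
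We have
\[
\Var f\le C\sum_e\big(n^{-1}\E|\nabla_ef|^2+n^{-2}\E[\nabla_e^2f]_e^2\big).
\]
\end{lem}
\begin{proof}
The Efron--Stein inequality gives $\Var f\le\sum_e\E|f(y)-f(y^e)|^2$. By the first line of \eqref{taylor} and independence, each term is at most
\[
Cn^{-1}\E|\nabla_ef(y^e)|^2+Cn^{-2}\E[\nabla_e^2f]_e^2 .
\]
By the second line, $\E|\nabla_ef(y^e)|^2\le2\E|\nabla_ef(y)|^2+Cn^{-1}\E[\nabla_e^2f]_e^2$.
\end{proof}

\begin{lem}\label{cov}
For real $f$ and $g$,
\[
|\Cov(f,g)-\cE(f,g)|\le Cn^{-1/2}\|f\|_*\|g\|_* .
\]
\end{lem}
\begin{proof}
The polynomial $s\mapsto\E f(y)g(y')$ changes by $\Cov(f,g)$ between $0$ and $1$. Its derivative is $\sum_e\E c_e$. Here $c_e$ is the covariance, with all other entries fixed, of $f(y)$ and $g(y')$ when $y_e$ and $y_e'$ are both set equal to one fresh copy of $y_e$.

Put $a_e=[\nabla_ef]_e+[\nabla_e^2f]_e$, evaluated at $y$. Define $b_e$ in the same way from $g$ and $y'$. The first line of \eqref{taylor} gives
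\[
c_e=\nabla_ef(y^e)^TC_e\nabla_eg(y'^e)+O(n^{-3/2}a_eb_e).
\]
The variables $a_e,b_e$ are independent of $(y_e,y_e')$. By the second line of \eqref{taylor}, replacing $y^e,y'^e$ by $y,y'$ changes the expectation of the main term by $O(n^{-3/2}\E a_eb_e)$. Finally, $\sum_e\E a_eb_e\le2n\|f\|_*\|g\|_*$ by Cauchy's inequality. Sum over $e$ and integrate in $s$.
\end{proof}

\end{document}
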